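# The price of two-stage exploration in dual MPC for linear systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage dual Model Predictive Control (MPC) reserves part of the input for exploration, and treats that part as a bounded disturbance when computing the tracking input. We determine how much long-run excitation is lost in this way for single-input linear models with symmetric polytopic constraints, when the first stage is a linear state feedback. For a model with $n$ states, one suitably weighted LQ gain reproduces the second moments of every safe experiment, scaled by any factor below $(2n+1)^{-2}$. Stable single-output plants show that this constant cannot be improved for the persistence-of-excitation criterion of sufficiently large depth. Without direct feedthrough, the worst-case loss lies between $(2n-1)^2$ and $(2n+1)^2$. At infinite depth, we also prove quadratic lower bounds for linear time-invariant first stages of any order with preview, and for box-shaped tubes with arbitrary control laws. For a two-vertex quasi-LPV model, we show that the feasible exploration budget can be arbitrarily small although a fixed level of excitation is robustly safe.

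## 1 Introduction

A dual MPC scheme must keep a plant within its constraints while exciting it enough to identify it. Imposing persistence of excitation directly makes the online problem nonconvex [2]. A common remedy is to write the input as $u=u^{\mathrm c}+u^{\mathrm p}$. A tube-based controller [6] first selects $u^{\mathrm c}$ so that every perturbation $u^{\mathrm p}$ in a given set is safe. A second stage then selects $u^{\mathrm p}$ for its information content.

Hernandez and Trodden [3, 4] use this split with a linear ancillary gain. Lu and Cannon [5] prove that bounded noise added to a linear feedback yields a positive level of excitation. Mulagaleti and Bemporad [1] develop the split for quasi-Linear Parameter Varying (qLPV) models with configuration-constrained tubes [7]. They introduce it as an approximation of a joint tracking and exploration problem, and leave its suboptimality open.

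We know of no earlier bound that compares such a scheme with the best safe experiment, even for linear models. The nearest guarantee in input design is Manchester's factor $2/\pi$ for a semidefinite relaxation [8], which covers amplitude constraints on the input alone. Our main analytical tool comes from Boyd and Doyle [9], who showed that the peak gain of a stable filter of order $n$ is at most $2n+1$ times its RMS gain. Their inequality concerns one given filter. Here, an upper bound needs one feedback that serves all constraints, together with a bounded perturbation that imitates the best experiment. A lower bound must hold against every feedback and every perturbation.

**Contribution.** For single-input linear models with symmetric polytopic constraints, we prove the following.

- A linear state feedback in the first stage loses at most a factor $(2n+1)^2$, simultaneously for all positively homogeneous criteria of the long-run second moments (Theorem 1). The factor does not depend on the number of constraints or on the time constants.
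- This factor is the exact worst case for every $n$, when feedthrough and large excitation depths are allowed (Theorem 2).
- At infinite depth, a loss of order $n^2$ also occurs for dynamic linear first stages with preview, and for the box template of [1] with any control law (Theorem 3).

Corollary 1 extends the upper bound to several inputs with an ellipsoidal perturbation set. Linear models are qLPV models with one vertex, so the lower bounds apply to that class too. Section 5 shows that an upper bound valid for all schedules fails already with two vertices.

**Notation.** We write $\mathbb I_a^b$ for the integers from $a$ to $b$, and $q$ for the unit delay. A filter is a real, absolutely summable, possibly two-sided series $g(q)=\sum_t g_tq^t$, acting by convolution. The norms $\|g\|_1$ and $\|g\|_2$ are those of its coefficients. Normalized arc length on the unit circle is denoted by $m$, and $\int g$ means $\int g\,dm$. Signals that start at time $0$ are extended by zero to negative times.

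## 2 Problem Setup

We consider the model
$$
x^+=Ax+Bu,\qquad y=Cx+Du,\qquad x_0=0, \tag{1}
$$
with $x\in\mathbb R^n$ and $u\in\mathbb R$, under the following assumptions: (a) $(A,B)$ is stabilizable and $(A,C)$ is detectable; (b) the input set is $\mathbb U=[-\epsilon^u,\epsilon^u]$; (c) the output set $\mathbb Y=-\mathbb Y$ is a bounded polytope with nonempty interior. As in the certainty-equivalent formulation of [1], experiments are evaluated on the model. We keep the model fixed and place the reference at the origin.

We write the constraints as $|h_i(x,u)|\le1$, $i\in\mathbb I_0^M$, where the $h_i$ are linear and $h_0=u/\epsilon^u$. An input sequence is *safe* if its trajectory satisfies them at all times.

A *two-stage design* is a pair $(K,\beta)$, with $A+BK$ Schur and $\beta\in[0,1)$, such that
$$
u_t=Kx_t+u^{\mathrm p}_t \tag{2}
$$
is safe for every sequence $u^{\mathrm p}_t\in\beta\mathbb U$. The inclusion $Kx_t\in(1-\beta)\mathbb U$ required in [1] then holds automatically.

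We measure excitation by the long-run version of the criterion in [1, 2]. With $\mathbf u_t=(u_t,\dots,u_{t+L-1})$, the excitation of *depth* $L$ is
$$
a_L(u):=\limsup_{T\to\infty}\ \lambda_{\min}\Big(\frac1T\sum_{t=0}^{T-1}\mathbf u_t\mathbf u_t^\top\Big).
$$
It is nonincreasing in $L$, and we set $a_\infty:=\inf_La_L$. Let $J_L$ be the supremum of $a_L$ over all safe inputs. Let $S_L$ be its supremum over all two-stage designs and all their perturbation sequences. The ratio $J_L/S_L$ is the price of the split. Note that $S_L$ scores the total input, including any excitation produced by the feedback.

**Remark 1.** Some restriction on the first stage is necessary. An unrestricted first stage could play the best experiment itself, with $\beta=0$. The class (2) is the one used in [3, 5, 6]. Section 4.3 treats two other classes.

## 3 Modelling the excitation

A bounded sequence $v$ has *spectrum* $\mu$ along times $T_k\to\infty$ if
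$$
\frac1{T_k}\sum_{t=0}^{T_k-1}v_tv_{t+\tau}\to\int q^\tau\,d\mu\qquad\text{for all }\tau\in\mathbb Z.
$$
By a diagonal argument and Herglotz's theorem, a spectrum exists along a subsequence of any given times. For a filter $g$, the sequence $gv$ then has spectrum $|g|^2\mu$ along the same times [10, Ch. 2].

Choosing times that attain the upper limit in $a_L(u)$ gives a spectrum $\mu$ of $u$ with
$$
\int|\psi|^2d\mu\ge a_L(u)\|\psi\|_2^2\quad\text{for all real polynomials }\psi\text{ of degree}<L. \tag{3}
$$
Choosing $T_k$ to attain $a_k(u)$ within $1/k$, and passing to a subsequence, gives a spectrum with
$$
\mu\ge a_\infty(u)\,m. \tag{4}
$$

The next lemma is the usual time-sharing argument of experiment design [11], adapted to hard constraints.

**Lemma 1.** *Let $g^0,\dots,g^M$ be filters, with $g^0$ a nonzero constant. Let $\mathcal B$ be the set of two-sided sequences $v$ with $|(g^iv)_t|\le1$ for all $i,t$. Let $\mu$ belong to the weakly closed convex hull of the spectra of members of $\mathcal B$, and let $0<\kappa<1$. Then some $v\in\mathcal B$ vanishes for $t<0$ and has spectrum $\kappa\mu$ along all times $T\to\infty$.*

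*Proof.* Fix $\delta>0$. A *block* is a finite piece of a member of $\mathcal B$, multiplied by a window that rises from $0$ to $1$ with slope $\delta$ and falls back to $0$ in the same way. At a fixed lag, tapering and joining change a bounded number of correlation terms per block. Hence, for each $k$, long blocks can be joined in suitable proportions into a word of length at least $k$ whose empirical correlations at lags $0,\dots,k$ are within $1/k$ of the moments of $\mu$.

Join these words in order, repeating the $k$th until the elapsed time is at least $k$ times the length of the next word. The resulting sequence $\tilde v$ has spectrum $\mu$ along all times.

It has the form $\tilde v_t=\sum_l\varphi_l(t)v^l_t$, where $v^l\in\mathcal B$ and the windows $\varphi_l$ are $\delta$-Lipschitz with disjoint supports. For given $t$ and $\tau$, at most two of the differences $\varphi_l(t-\tau)-\varphi_l(t)$ are nonzero. Comparing $(g^i\tilde v)_t$ with $\sum_l\varphi_l(t)(g^iv^l)_t$ therefore gives
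$$
|(g^i\tilde v)_t|\le1+\frac{2}{|g^0|}\sum_\tau|g^i_\tau|\min\{1,\delta|\tau|\}.
$$
For small $\delta$ the right-hand side is at most $\kappa^{-1/2}$, and we take $v=\sqrt\kappa\,\tilde v$. ∎

When $A$ is Schur and $g^i$ is the map from $u$ to $h_i$, the sequence given by the lemma is a safe input.

## 4 Two-stage dual MPC

### 4.1 One design for all criteria

We first extend the Hankel-matrix argument of [9] to a column of filters.

**Proposition 1.** *Let $F=(F_0,\dots,F_M)^\top$ be a causal, stable, single-input transfer function with $n$ states. If $\sum_i|F_i|^2=1$ on the unit circle, then $\sum_i\|F_i\|_1^2\le(2n+1)^2$.*

*Proof.* The Hankel matrix $\mathcal H_i=(F_{i,j+k+1})_{j,k\ge0}$ has rank at most $n$. Its diagonal and first superdiagonal contain every $F_{i,t}$ with $t\ge1$. The absolute sum along either is at most the nuclear norm, so
$$
\|F_i\|_1\le|F_{i,0}|+2\sqrt n\,\|\mathcal H_i\|_{\mathrm{HS}},
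$$
where HS denotes the Hilbert–Schmidt norm. Stacking the $\mathcal H_i$ gives the Hankel operator of $F$, which has rank at most $n$ and norm at most $1$. Thus $\sum_i\|\mathcal H_i\|_{\mathrm{HS}}^2\le n$. Since also $\sum_iF_{i,0}^2\le1$, Minkowski's inequality gives the claim. ∎

For a stabilizing gain $K$, let $f_i$ be the closed-loop filter from $u^{\mathrm p}$ to $h_i(x,u)$. All perturbations of amplitude $b$ are safe exactly when $b\|f_i\|_1\le1$ for every $i$. We now choose LQ weights that balance these norms.

**Proposition 2.** *For every $\delta\in(0,1)$, there are positive weights $w_i$ summing to one, and a number $H>0$, such that the stabilizing LQ gain for the stage cost $\sum_iw_ih_i^2$ satisfies*
$$
\sum_iw_i|f_i|^2=H\ \text{ on the unit circle},\qquad\max_i\|f_i\|_1^2\le\frac{(2n+1)^2}{1-\delta}\,H. \tag{5}
$$

*Proof.* Take any positive weights summing to one. The input weight is positive because $w_0>0$. The system with outputs $\sqrt{w_i}\,h_i$ has no invariant zero on the unit circle: vanishing outputs force $u=0$ and $Cx=0$, and $(A,C)$ is detectable. Together with stabilizability, this ensures that the Riccati equation has a stabilizing solution $P\succeq0$ [12, Ch. 21]. It is continuous in $w$ by the implicit function theorem.

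Completing the square gives, for some $H>0$,
$$
\sum_iw_i|h_i(x,u)|^2+\|Ax+Bu\|_P^2-\|x\|_P^2=H|u-Kx|^2,
$$
also for complex $x,u$. On the steady-state response to a complex sinusoid, the two terms with $P$ cancel. This proves the identity in (5).

Set $r_i(w)=\|f_i\|_1^2/H$, which is continuous in $w$. Proposition 1, applied to $F_i=\sqrt{w_i/H}\,f_i$, yields
$$
\sum_iw_ir_i(w)\le(2n+1)^2.
$$
For $v$ in the probability simplex $\Delta$, define $w_i(v)=(1-\delta)v_i+\delta/(M+1)$. By Brouwer's theorem, the map $v\mapsto\mathrm{proj}_\Delta\big(v+r(w(v))\big)$ has a fixed point. The optimality condition of the projection gives $\max_ir_i\le\sum_iv_ir_i$ at that point. Hence $(1-\delta)\max_ir_i\le\sum_iw_ir_i\le(2n+1)^2$. ∎

It remains to find the perturbation. The second stage will replay the constrained signals $h_i(x_t,u_t)$ of the experiment that it imitates, spending a fraction $w_i$ of the time on the $i$th.

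**Theorem 1.** *Under the assumptions of Section 2, let $0<\kappa<(2n+1)^{-2}$. There is a two-stage design with the following property. Suppose that a safe trajectory $\zeta_t=(x_t,u_t)$ satisfies*
$$
\frac1{T_k}\sum_{t<T_k}\zeta_t\zeta_{t+\tau}^\top\to R_\tau\qquad\text{for all }\tau.
$$
*Then, for some perturbation sequence in $\beta\mathbb U$, the corresponding averages of the closed loop (2) converge to $\kappa R_\tau$ for all $\tau$. In particular,*
$$
S_L\ge\frac{J_L}{(2n+1)^2}\qquad\text{for every }L\le\infty.
$$

*Proof.* Apply Proposition 2 with $\delta$ small. We can then choose $b>0$ with $b\max_i\|f_i\|_1<1$ and $b^2H>\kappa$. Set $\beta=b/\epsilon^u$. The first coefficient of $f_0$ is $1/\epsilon^u$, so $\beta<1$ and $(K,\beta)$ is a two-stage design.

The given safe trajectory is bounded by detectability. Thus $e=u-Kx$ is bounded and has a spectrum $\mu$ along $T_k$. Each signal $h_i(x,u)=f_ie$ is bounded by $1$ and has spectrum $|f_i|^2\mu$. By (5),
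$$
H\mu=\sum_iw_i|f_i|^2\mu
$$
is a convex combination of spectra of signals bounded by $1$. Lemma 1, with $M=0$ and $g^0=1$, gives a signal $d$ with $|d_t|\le1$ and spectrum $(\kappa/b^2)\mu$.

The perturbation $u^{\mathrm p}=bd$ has spectrum $\kappa\mu$. The stable filter that maps $e$ to the given trajectory also maps $u^{\mathrm p}$ to the new one. All second moments are therefore multiplied by $\kappa$. The last claim follows by choosing the times as in (3) or (4), passing to a subsequence, and letting $\kappa\uparrow(2n+1)^{-2}$. ∎

The same fraction is retained of any positively homogeneous function of the moments. Examples are the smallest eigenvalue of an average Fisher information matrix, and the net benefit "weighted excitation minus average quadratic tracking cost". The latter is the long-run form of the joint objective in [1].

**Remark 2.** The constraints hold with a margin, so this design has a robustly invariant polytope that satisfies them [13]. For $D=0$, take its facet normals as the template and $Kx$ as the vertex inputs. This gives a robust control invariant (RCI) set of the kind used in [1]. The theorem asserts that a good perturbation exists. It does not assert that a short-horizon second stage finds one.

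**Corollary 1.** *Suppose that (1) has $n_u$ inputs constrained to a symmetric box, and that $\beta\mathbb U$ may be replaced by an ellipsoid chosen together with $K$. Then the moment-matching property of Theorem 1 holds for $0<\kappa<\tfrac12(2n+\sqrt{n_u})^{-2}$.*

*Proof.* Include all input bounds among the $h_i$. Now $H$ is a positive definite matrix. Write $u=Kx+H^{-1/2}d$, and let $f_i$ map $d$ to $h_i$. The matrix $F$ with rows $\sqrt{w_i}f_i$ satisfies $F^*F=I$ on the circle.

The proof of Proposition 1 applies to the norms $\sum_t\|F_{i,t}\|_2$, with $\sum_i\|F_{i,0}\|_2^2\le n_u$. For any $b<(2n+\sqrt{n_u})^{-1}$, the fixed-point argument then gives weights for which all signals with $\|d_t\|_2\le b$ are safe.

For a safe trajectory, the mean square of $H^{1/2}(u-Kx)$ equals the mean of $\sum_iw_ih_i^2$. Its matrix spectrum therefore has total trace at most $1$. Such a spectrum lies in the closed convex hull of those of the sinusoids $\sqrt2\,\mathrm{Re}(ve^{\mathrm i\theta t})$ with $\|v\|_2\le1$ and $0<\theta<\pi$. These have Euclidean norm at most $\sqrt2$. Joining them as in Lemma 1 and scaling gives any $\kappa<b^2/2$. ∎

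### 4.2 Sharpness

The inequality of [9] is approached by all-pass filters with widely separated real poles. We combine such a filter with a minimum-phase factor chosen so that no feedback can avoid the loss.

Fix $n\ge1$ and a small $\eta>0$. Below, $o(1)$ refers to $\eta\to0$ with $n$ fixed. We use the variable $s=(1-q)/(1+q)$. For $j\in\mathbb I_0^n$, let $\rho_j$ be the value of $q$ at $s=\eta^{2j}$, so that $\rho_0=0$. The Poisson kernel at $\rho_j$ is
$$
\Phi_j=\frac{1-\rho_j^2}{(1-\rho_jq)(1-\rho_j/q)}=\frac{\eta^{2j}(1-s^2)}{\eta^{4j}-s^2}.
$$
Define the probability density
$$
\Phi=\sum_{j=0}^n\omega_j\Phi_j,\qquad\omega_0=\dots=\omega_{n-1}=\frac2{2n+1},\qquad\omega_n=\frac1{2n+1}.
$$

**Lemma 2.** *For small $\eta$ and each $j\in\mathbb I_1^n$, the function $\Phi$ has a zero $q=\lambda_j$ whose $s$-coordinate $\sigma_j$ lies in $(\eta^{2j-1}/2,\,2\eta^{2j-1})$. For some $\gamma_0>0$, the filters*
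$$
G_{\mathrm o}=\gamma_0\prod_{j=1}^n\frac{1-\lambda_jq}{1-\rho_jq},\qquad\Theta=\prod_{j=1}^n\frac{q-\lambda_j}{1-\lambda_jq}=\prod_{j=1}^n\frac{\sigma_j-s}{\sigma_j+s}
$$
*satisfy $|G_{\mathrm o}|^2=\Phi$ and $|\Theta|=1$ on the circle. Moreover, $\vartheta:=\min_j|\Theta(\rho_j)|=1-o(1)$.*

*Proof.* At $s=c\,\eta^{2j-1}$, direct substitution gives $\eta^{2j-2}\Phi\to\omega_{j-1}-\omega_j/c^2$. This limit is negative for $c=1/2$ and positive for $c=2$. There is no pole in between, which gives the zero.

The product $\Phi\prod_{j=1}^n(1-\rho_jq)(1-\rho_j/q)$ is a Laurent polynomial of degree at most $n$, invariant under $q\mapsto1/q$. It vanishes at the $2n$ points $\lambda_j^{\pm1}$ and is positive on the circle. This gives the factorization. Finally, every ratio $\sigma_k/\eta^{2j}$ tends to $0$ or $\infty$, so $\vartheta\to1$. ∎

**Theorem 2.** *For every $n\ge1$ and $\varepsilon>0$, there is a Schur-stable, single-input, single-output plant with $n$ states such that*
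$$
J_L\ge1,\qquad S_L\le\frac{1+\varepsilon}{(2n+1)^2}
$$
*for all sufficiently large $L$, including $L=\infty$. The same bounds hold for a plant with $n+1$ states and $D=0$.*

*Proof.* Take a minimal realization of
$$
G=\Theta G_{\mathrm o}=\gamma_0\prod_{j=1}^n\frac{q-\lambda_j}{1-\rho_jq},
$$
with $\mathbb Y=[-1,1]$. Since $G$ has no zero on the circle, $1/G$ is a two-sided filter. Fix any $\epsilon^u\ge\|1/G\|_1$.

*The safe experiment.* The stationary Markov chain on $\{\pm1\}$ with flip probability $(1-\rho_j)/2$ has correlations $\rho_j^{|\tau|}$. By the ergodic theorem, it has a path $d^j$ with spectrum $\Phi_jm$. The two-sided input $G^{-1}d^j$ satisfies both constraints and has spectrum $(\Phi_j/\Phi)m$. The combination of these spectra with weights $\omega_j$ is $m$. Lemma 1 gives $J_L\ge1$ for every $L\le\infty$.

*An inequality for every gain.* Let $K$ be stabilizing, and set
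$$
\psi=\frac{\det(I-q(A+BK))}{\det(I-qA)},\qquad g=\frac{G_{\mathrm o}}{\psi},\qquad f=\Theta g.
$$
Then $u^{\mathrm p}=\psi u$ and $y=fu^{\mathrm p}$. The function $g$ has no zeros or poles in the closed unit disc.

On the real interval $[0,1]$ we have $\|f\|_1\ge|f(0)|+\int_0^1|f'(q)|\,dq$. Moreover, $f$ vanishes at every $\lambda_j$, and
$$
0=\rho_0<\lambda_1<\rho_1<\dots<\lambda_n<\rho_n<1.
$$
Bounding the total variation of $f$ from below with these points gives
$$
\|f\|_1\ge2\sum_{j=0}^{n-1}|f(\rho_j)|+|f(\rho_n)|\ge(2n+1)\,\vartheta\sum_{j=0}^n\omega_j|g(\rho_j)|.
$$
On the other hand, $|g|^{-2}$ is subharmonic. Together with Jensen's inequality, this yields
$$
\|\psi\|_2^2=\sum_j\omega_j\int\frac{\Phi_j}{|g|^2}\ge\sum_j\frac{\omega_j}{|g(\rho_j)|^2}\ge\Big(\sum_j\omega_j|g(\rho_j)|\Big)^{-2}.
$$
Consequently,
$$
\|f\|_1\,\|\psi\|_2\ge(2n+1)\,\vartheta. \tag{6}
$$

*The two-stage excitation.* Let $\psi^L$ consist of the first $L$ coefficients of $\psi$, and let $\tau_L=\sup_K\|\psi-\psi^L\|_1$, over stabilizing gains. The denominator of $\psi$ is fixed and stable. Its numerator has bounded degree and bounded coefficients, since $A+BK$ is Schur. Hence $\tau_L\to0$.

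Consider any two-stage design and any perturbation sequence. Safety requires $\beta\epsilon^u\le1/\|f\|_1$. Take $\mu$ as in (3). Both its mass and $a_L(u)$ are at most $(\epsilon^u)^2$, so
$$
\frac1{\|f\|_1}\ge\Big(\int|\psi|^2d\mu\Big)^{1/2}\ge\sqrt{a_L(u)}\,\|\psi^L\|_2-\epsilon^u\tau_L\ge\sqrt{a_L(u)}\,\|\psi\|_2-2\epsilon^u\tau_L.
$$
Using (6) and $\|\psi\|_2\ge\psi(0)=1$, we obtain
$$
\sqrt{S_L}\le\frac1{(2n+1)\vartheta}+2\epsilon^u\tau_L.
$$
Choose first $\eta$ small and then $L$ large. The case $L=\infty$ follows from $S_\infty\le S_L$.

For $D=0$, use the plant $qG$, which has $n+1$ states. The closed-loop filter becomes $qf$, which has the same norm, and the argument is unchanged. ∎

By Theorems 1 and 2, the supremum of $J_L/S_L$ over all depths and all single-input plants of order $n$ is **exactly $(2n+1)^2$**. With $D=0$, as in [1], it lies between $(2n-1)^2$ and $(2n+1)^2$.

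### 4.3 Other first stages

We consider two ways of leaving the class (2). The first gives the controller memory and advance knowledge of the perturbation. For a stable plant, a *filter design* is a two-sided filter $Q$ such that $u=Qd$ satisfies the constraints in steady state for every two-sided signal with $|d_t|\le1$. This covers all internally stabilizing linear time-invariant first stages, of any order and with any preview.

The second is the one implemented in [1]. There, the tube cross-section is an axis-aligned box and the vertex control law may be nonlinear. The second stage may select any admissible input that keeps the state in the tube. If the tube settles to an RCI set, the state converges to a box $X$ with $CX\subseteq\mathbb Y$.

**Theorem 3.** *Let $n\ge1$.*

*(a) There is a Schur-stable single-input plant with $n$ states and $J_\infty>0$ for which every input of every filter design has $a_\infty(u)\le4J_\infty/n^2$.*

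*(b) There is a Schur-stable, single-input, single-output realization with $n+1$ states, $D=0$ and $J_\infty\ge1$ that has the following property. Every bounded input whose state converges to an axis-aligned box $X$ with $CX\subseteq\mathbb Y$ has $a_\infty(u)\le1/n^2$.*

*Proof.* We keep the objects of Section 4.2, including $\epsilon^u$. Define $\Lambda_0=1$, $\Lambda_{n+1}=0$, and the low-pass filters
$$
\Lambda_j=\frac{1-\lambda_j}{1-\lambda_jq}=\frac{\sigma_j(1+s)}{\sigma_j+s},\qquad j\in\mathbb I_1^n.
$$
On the circle $s$ is imaginary, and
$$
|1-\Lambda_j|\le\frac{|s|}{\sigma_j},\qquad|\Lambda_j|\le\sigma_j+\frac{\sigma_j}{|s|},\qquad|\Lambda_j|^2+|1-\Lambda_j|^2\le1. \tag{7}
$$
Under the probability measure $\Phi_km$, the variable $s/\mathrm i$ is Cauchy with scale $\eta^{2k}$. Hence (7) gives
$$
\int\Phi_k|1-\Lambda_j|=o(1)\quad(j\le k),\qquad\int\Phi_k|\Lambda_j|=o(1)\quad(j>k). \tag{8}
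$$

(a) Let $W_j=\Lambda_j-\Lambda_{j+1}$ for $j\in\mathbb I_0^n$, so that $\sum_jW_j=1$. Take the outputs $y_j=W_jG_{\mathrm o}u$ and the constraint $\sum_j|y_j|\le1$. The poles of the $W_j$ cancel against zeros of $G_{\mathrm o}$, so the plant has $n$ states.

At a given frequency, choose $k\in\mathbb I_1^n$ with $\eta^{2k}\le|s|\le\eta^{2k-2}$. Take $k=1$ if $|s|>1$ and $k=n$ if $|s|<\eta^{2n}$. By (7), $\Lambda_j=1+o(1)$ for $j<k$ and $\Lambda_j=o(1)$ for $j>k$, uniformly in frequency. Also $|1-\Lambda_k|+|\Lambda_k|\le\sqrt2$. Thus
$$
1\le\nu:=\max_{|q|=1}\sum_j|W_j|\le\sqrt2+o(1).
$$
At each frequency, a sinusoidal input of amplitude $1/(\nu\sqrt\Phi)$ satisfies the constraints. Mixing the frequencies with density $\Phi$ gives the spectrum $m/(2\nu^2)$. By Lemma 1, $J_\infty\ge1/4-o(1)$.

Now let $Q$ be a filter design, and put $g=G_{\mathrm o}Q$ and $g_j=W_jg$. The estimate that follows is a version of Hardy's inequality for separated scales. Safety gives $\|\sum_j\pm g_j\|_1\le1$ for every choice of signs. Taking all signs positive, and then averaging over the signs, gives
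$$
\|g\|_1\le1,\qquad\sum_t\max_j|g_{j,t}|\le1. \tag{9}
$$
Let $E_j=\{t:|g_{j,t}|>\eta^{2j+1/2}\}$ and $m_j=\sum_{t\in E_j}|g_{j,t}|$. By (9), $|E_j|\le\eta^{-2j-1/2}$.

For $j\ge1$, the coefficients of $W_j$, and hence those of $g_j$, have modulus at most $1-\lambda_j\le4\eta^{2j-1}$. For $i<j$ it follows that $\sum_{t\in E_i}|g_{j,t}|\le4\sqrt\eta$. Removing these overlaps and using (9), we get $\sum_jm_j\le1+o(1)$.

The part of $g_j$ outside $E_j$ has squared $2$-norm at most $\eta^{2j+1/2}$, and $\Phi_j\le\eta^{-2j}$. The Cauchy–Schwarz inequality gives $\int\Phi_j|g_j|\le m_j+\eta^{1/4}$. By (8) and $|g|\le1$, we also have $\int\Phi_j|g-g_j|=o(1)$. Therefore, uniformly in $Q$,
$$
\int\Phi|g|\le\frac{2}{2n+1}+o(1).
$$
Suppose that $a_\infty(u)>0$. By (4), $d$ has a spectrum $\mu_d$ of mass at most $1$ with $|Q|^2\mu_d\ge a_\infty(u)\,m$. Jensen's inequality gives
$$
\frac1{a_\infty(u)}\ge\int\frac1{|Q|^2}=\int\frac\Phi{|g|^2}\ge\Big(\int\Phi|g|\Big)^{-2}.
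$$
Thus $a_\infty(u)\le4/(2n+1)^2+o(1)$, which is below $4J_\infty/n^2$ for small $\eta$.

(b) Partial fractions give
$$
\frac1{G_{\mathrm o}}=\frac1{\gamma_0}+\sum_{j=1}^n\gamma_jq\Lambda_j,\qquad\Theta=\sum_{j=0}^nc_j\Lambda_j.
$$
With $v=\gamma_0(u-\sum_{j\ge1}\gamma_jx^{(j)})$ and $\lambda_0=0$, consider the realization
$$
(x^{(j)})^+=\lambda_jx^{(j)}+(1-\lambda_j)v,\quad j\in\mathbb I_0^n,\qquad y=\sum_jc_jx^{(j)}.
$$
Then $v=G_{\mathrm o}u$, $x^{(j)}=q\Lambda_jG_{\mathrm o}u$ and $y=qGu$. This is a minimal realization of the second plant in Theorem 2, so $J_\infty\ge1$. The residue at $s=-\sigma_j$ gives
$$
|c_j|=\frac2{1-\sigma_j}\prod_{k\ne j}\frac{\sigma_k+\sigma_j}{|\sigma_k-\sigma_j|}\ge2,\qquad j\ge1.
$$
A box with half-widths $r_j$ and $CX\subseteq[-1,1]$ therefore satisfies $2\sum_{j\ge1}r_j\le1$.

Suppose that the state converges to this box. Subtracting a constant from a signal changes its spectrum only at $q=1$, as is seen by applying $1-q$. Subtract the centre of the box and use (4) and (8):
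$$
r_j^2\ge a_\infty(u)\int|\Lambda_j|^2\Phi\ge a_\infty(u)\Big(\frac{2(n-j)+1}{2n+1}-o(1)\Big).
$$
By concavity, $\sum_{i=0}^{n-1}\sqrt{2i+1}\ge\int_0^n\sqrt{2t}\,dt=\tfrac{2\sqrt2}{3}n^{3/2}$. Since $2n+1\le3n$, we obtain
$$
1\ge\big(\sqrt{32/27}-o(1)\big)\,n\sqrt{a_\infty(u)}.
$$
The claim follows for small $\eta$. ∎

The coordinates in (b) do not handicap boxes relative to linear designs. The feedback $u=\sum_{j\ge1}\gamma_jx^{(j)}+u^{\mathrm p}$ keeps a cube invariant, and $\sum_j|c_j|\to2n+1$. For $\epsilon^u$ large enough, taking $u^{\mathrm p}$ with spectrum proportional to $\Phi m$ approaches the level $(2n+1)^{-2}$ inside that cube.

## 5 Examples

### 5.1 A loss at every depth

The plants above have exponentially separated time constants, and our proofs need a correspondingly large depth. A loss linear in $n$ needs neither.

Let $y_t=x_t=(u_{t-1},\dots,u_{t-n})$ and $\epsilon^u=1$, and let $\mathbb Y$ be the unit ball of the $1$-norm. This is a fuel budget over a moving window. Unit pulses with independent random signs, applied every $n$ steps, are safe and give $J_L\ge1/n$ for all $L$.

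Every axis-aligned box in $\mathbb Y$ has a coordinate bounded by $1/n$ in modulus. If the state converges to such a box, then $a_L(u)\le1/n^2$.

For a filter design, apply a unit sinusoid $d$ and average the constraint over its phase. This gives $(2n/\pi)|Q|\le1$ on the circle, so $a_L(u)\le\pi^2/(4n^2)$. At every depth, the loss is thus at least $n$ for boxes and at least $4n/\pi^2$ for filter designs.

### 5.2 A model with two vertices

Let $R$ be the planar rotation by an angle $\alpha$, with $\alpha/\pi$ irrational and $|\cos\alpha|\le1/6$. For $0<\rho<1$ and $e_1=(1,0)$, consider
$$
x^+=\rho R\,(x+p\,e_1u),\qquad p\in[0,1],\qquad x\in[-1,1]^2,\quad|u|\le1. \tag{10}
$$
The schedule $p_t$ may depend on all states and inputs up to time $t$.

Call $\beta$ *feasible* if there is a nonempty $X\subseteq[-1,1]^2$ with the following property. For each $x\in X$, some $|u^{\mathrm c}|\le1$ keeps $x^+$ in $X$ for $u=u^{\mathrm c}+u^{\mathrm p}$, all $|u^{\mathrm p}|\le\beta$ and both $p\in\{0,1\}$. The RCI condition of [1] implies this property, for any template and vertex law.

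**Proposition 3.** *For (10), the supremum of the feasible $\beta$ tends to zero as $\rho\to1$. Nevertheless, one randomized feedback is safe from $x_0=0$ for all $\rho$ and all schedules, and almost surely achieves $a_L(u)\ge81^{1-L}/(64L)$ for every finite $L$.*

*Proof.* Suppose that some $\beta>0$ is feasible along a sequence $\rho\to1$. The defining property is preserved by closed convex hulls and by Hausdorff limits. By Blaschke's selection theorem, it holds at $\rho=1$ for a nonempty compact convex set $X$.

The vertex $p=0$ gives $RX\subseteq X$, so $X$ is a centred disc of some radius $r\ge0$. At $x=(0,r)$, some perturbation makes $|u|\ge\beta$, whatever $u^{\mathrm c}$ is. For $p=1$ the successor has norm at least $\sqrt{r^2+\beta^2}$, a contradiction.

For the second claim, let $\xi_t$ be independent fair signs, put $v=1-(x^{(2)})^2$, and apply
$$
u=\tfrac12\big(-x^{(1)}+\xi\sqrt v\big).
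$$
If $\|x\|_2\le1$, then $|u|\le1$ and $|x^{(1)}+pu|\le\sqrt v$ for all $p\in[0,1]$. Hence the unit disc is invariant. Also $|(x^{(2)})^+|\le\sqrt v+1/6$, which gives $v+v^+\ge1/2$. The random part $\xi\sqrt v/2$ of the input thus has asymptotic mean square at least $1/16$. By the strong law for bounded martingale differences, its empirical correlations with $x^{(1)}_t$ and with earlier inputs vanish almost surely.

Given a unit vector $(c_0,\dots,c_{L-1})$, choose $k$ maximizing $9^k|c_k|$. Then $\sum_{j>k}|c_j|\le|c_k|/8$ and $|c_k|\ge9^{1-L}/\sqrt L$. The asymptotic RMS value of $\sum_{j\le k}c_ju_{t+j}$ is at least $|c_k|/4$, uniformly in $c$. That of the full sum is therefore at least $|c_k|/8$, which proves the bound. ∎

If a design (2) is safe for all schedules, its reachable set shows that its $\beta$ is feasible. Under $p\equiv0$ it gives $u=u^{\mathrm p}$, and so $a_L(u)\le\beta^2$. The loss in excitation guaranteed over all schedules is therefore unbounded, with only two states and two vertices.

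## 6 Conclusions

For single-input linear models with symmetric polytopic constraints, treating exploration as a disturbance to a linear state feedback costs a factor $(2n+1)^2$ in long-run excitation in the worst case (Theorems 1 and 2). At infinite depth, the quadratic order persists for linear first stages with memory and preview, and for box tubes with nonlinear control laws (Theorem 3). Under scheduling uncertainty, no bound in terms of the dimensions holds uniformly over schedules (Proposition 3).

We have not determined the exact constant for $D=0$, the dependence of the loss on a fixed finite depth, or the loss of nonlinear vertex laws on general templates of bounded complexity.
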